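\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\dep}{\mathrel{\not\!\perp\!\!\!\perp}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\fa}{fa}
\DeclareMathOperator{\nd}{nd}
\DeclareMathOperator{\mis}{mis}
\DeclareMathOperator{\An}{An}
\newcommand{\Next}{\textup{\textsc{Next}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}

\title{The Query Complexity of Learning Bayesian Networks\\ with an Unreliable Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a constant factor in the exponent, how many conditional independence queries are needed to learn a Bayesian network when $k$ answers may be adversarially wrong. Recovery can be guaranteed only for $k$-identifiable networks. For such networks with $n$ vertices and undirected cliques of size at most $s$, we prove that the optimal number of queries is $(n/m)^{\Theta(m)}$, where $m=s+\log k$ is at most a small constant times $n$. Thus $k$ errors cost as much as an undirected clique of size $\log k$. The upper bound needs neither sparsity nor slack in the number of errors, and it is attained by a deterministic algorithm with running time $n^{O(s+\log^2k)}$. The lower bound also holds for randomized algorithms.
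\end{abstract}

\section{Introduction}

A Bayesian network describes a joint distribution by a directed acyclic graph (DAG) whose missing arcs stand for conditional independencies. Constraint-based methods, such as the PC algorithm \citep{SG91}, recover this graph up to Markov equivalence by asking which independencies hold. If all answers are correct, then $n^{O(s)}$ queries suffice \citep{FZU26}. Here $n$ is the number of vertices and $s$ is the size of the largest undirected clique of the essential graph, which can be small even when the graph is dense.

Statistical tests do not always answer correctly. \citet{HPS26} modeled this by an oracle that is wrong on at most $k$ queries, and they called a network \emph{$k$-identifiable} if $k$ errors cannot make it indistinguishable from an inequivalent one. Their algorithm reads all $\binom n2 2^{n-2}$ answers and takes time $n^{2k+O(1)}2^{n(k+O(1))}$. They also proved that all answers may have to be read when $k=1$, but the networks in that proof are not $1$-identifiable. They concluded by calling for algorithms that use the structure of the hidden graph to avoid asking everything.

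We show that identifiability is itself all the additional structure that is needed. Given $s$ and $k$, every $k$-identifiable network can be learned with $n^{O(s+\log k)}$ queries and in time $n^{O(s+\log^2k)}$ (Theorem~\ref{thm:upper}). For bounded $s$, this is polynomial time for any constant number of errors and quasi-polynomial time for polynomially many errors. More precisely, the number of queries is $(en/m)^{O(m)}$ with $m=s+\log k$, and we prove a matching lower bound for all $m$ up to a constant fraction of $n$ (Theorem~\ref{thm:lower}). In particular, no fixed polynomial number of queries can handle every constant $k$, even when $s=1$.

The errors are persistent, so repeating a query does not help. Instead, we show that a statement separating one vertex from about $\log k$ others can always be decided correctly (Lemma~\ref{lem:wide}). This handles the sparse parts of a network. In the dense parts there may be no true statement of this kind, and the adversary can try to erase the few independencies that reveal the order of the vertices. Our main structural result says that this cannot succeed for long: in a $k$-identifiable network, a dense stretch of $O(s+\log k)$ vertices already carries more than $k$ independencies that reveal its location (Theorem~\ref{thm:anchors}). The algorithm moves through the network from one such independence to the next.

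{\bf Related work.} The error-free bound $n^{O(s)}$ of \citet{FZU26} comes with a lower bound of $2^{\Omega(s)}$. Their algorithm, which builds on \citet{SZU24}, grows an ancestral set using tests for v-structures and for Meek's first rule. Section~\ref{sec:next} adapts these two tests. \citet{ZSU24} showed that $s$ also governs the cost of testing a given equivalence class, and our use of Chickering's theorem in Lemma~\ref{lem:sufficient} follows them. Error-free query bounds for Markov networks were given by \citet{KFP24}.

\citet{FJ25} view graphs as error-correcting codes and study which redundant tests are informative. \citet{HPS26} obtain redundancy in Markov networks by counting the supersets of a separator, and Lemma~\ref{lem:wide} can be seen as a version of that count which needs no monotonicity. Exact solvers that minimize the number of violated test results \citep{HEJ14,KM26} take those results as input, whereas our concern is which tests to perform.

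\section{Preliminaries}

All DAGs have vertex set $V$ with $|V|=n\ge2$. We write $A+x$ and $A-x$ for adding and removing one element. The parents of $v$ are $\pa(v)$, its family is $\fa(v)=\pa(v)+v$, and its non-descendants, excluding $v$, are $\nd(v)$. We say that $v$ \emph{misses} the vertices of $\mis(v)=\nd(v)\setminus\pa(v)$. The set $\An(X)$ consists of $X$ and its ancestors, and $A$ is \emph{ancestral} if $\An(A)=A$. For an ancestral set $A$, a \emph{sink} of $A$ is a member without children in $A$, and a \emph{source over $A$} is a vertex $w\notin A$ with $\pa(w)\subseteq A$. The \emph{moral graph} $M(A)$ is the undirected graph on $A$ obtained by making $\fa(v)$ a clique for every $v\in A$.

We write $X\ind Y\mid Z$ for d-separation. DAGs with the same d-separations are \emph{equivalent}, and $[D]$ is the equivalence class of $D$. An \emph{undirected clique} is a clique each of whose edges occurs with both orientations in $[D]$. The largest size of one is $s(D)$. We use the following standard facts.

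\begin{enumerate}[label=(F\arabic*)]
\item $X\ind Y\mid Z$ holds if and only if $Z$ separates $X$ from $Y$ in $M(\An(X\cup Y\cup Z))$ \citep{LDLL90}. Hence separation in the moral graph of a larger ancestral set is sufficient.
\item The relation is symmetric and obeys the following rules, where juxtaposition denotes union \citep{Pearl88}.
\begin{itemize}[nosep]
\item Decomposition and weak union: $X\ind YW\mid Z$ implies $X\ind Y\mid Z$ and $X\ind Y\mid ZW$.
\item Contraction: $X\ind Y\mid Z$ and $X\ind W\mid ZY$ imply $X\ind YW\mid Z$.
\item Intersection: $X\ind Y\mid ZW$ and $X\ind W\mid ZY$ imply $X\ind YW\mid Z$.
\item Composition: $X\ind Y\mid Z$ and $X\ind W\mid Z$ imply $X\ind YW\mid Z$.
\item Weak transitivity: $x\ind y\mid Z$ and $x\ind y\mid Z+w$ imply $x\ind w\mid Z$ or $y\ind w\mid Z$.
\end{itemize}
\item The local Markov statements $v\ind\mis(v)\mid\pa(v)$ hold, and all other d-separations follow from them by the rules above \citep{LDLL90}.
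\item Two DAGs are equivalent if and only if they have the same skeleton and v-structures \citep{VP90}. A DAG without v-structures has a chordal skeleton. A chordal graph has an acyclic orientation without v-structures in which a prescribed vertex has no parents \citep{TY84}.
\item If the d-separations of $D$ form a proper subset of those of $D'$, then one arc can be deleted from some member of $[D]$ so that all d-separations of the result hold in $D'$ \citep[consequence of Theorem~4]{Chickering02}.
\end{enumerate}

A \emph{query} $(a,b,S)$ consists of an unordered pair of vertices and a set $S\subseteq V\setminus\{a,b\}$. It is an \emph{independence} of a DAG if $a\ind b\mid S$. An \emph{oracle with $k$ errors} for $D$ is a fixed table of answers that disagrees with $D$ on at most $k$ queries. Following \citet{HPS26}, $D$ is \emph{$k$-identifiable} if every inequivalent DAG disagrees with it on more than $2k$ queries. If $D$ is not $k$-identifiable, then some oracle is within $k$ errors of both $[D]$ and another class. We study the following problem.

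\medskip
\noindent\textsc{Identifiable Bayesian Network Learning with Errors}\\
\emph{Input:} Vertex set $V$, integers $s,k\ge1$, an oracle with $k$ errors for a hidden $k$-identifiable DAG $D$ with $s(D)\le s$\\
\emph{Output:} A DAG equivalent to $D$
\medskip

We may assume that $s\le n$ and $k<n^22^n$. Logarithms are binary, and we put
\[
t=\lfloor\log k\rfloor+3,\qquad m=\min\{n,\;s+\lceil\log k\rceil\},\qquad N=(en/m)^m .
\]
Then $2^{t-3}\le k<2^{t-2}$ and $s+t=O(m)$. The numbers $n$ and $2^t$ are $N^{O(1)}$, and so is the number of vertex sets of size $O(m)$.

\section{$k$-Identifiability}

In this section, we locate the redundancy in the answers of the oracle. We first find statements that errors cannot corrupt, then show where two nearby DAGs can differ, and finally study the dense parts of identifiable DAGs.

\subsection{Wide statements}

\begin{lemma}\label{lem:wide}
Consider the queries $(x,y,Z\cup T)$ with $y\in Y$ and $T\subseteq Y-y$. If $x\ind Y\mid Z$, then all of them are independencies. Otherwise, at least $2^{|Y|-1}$ of them are not.
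\end{lemma}
\begin{proof}
The first part follows from weak union and decomposition. Suppose that some $T\subseteq Y$ satisfies $x\ind y\mid Z\cup(T-y)$ for every $y\in Y$. Intersection gives $x\ind T\mid Z$, composition gives $x\ind Y\setminus T\mid Z\cup T$, and contraction gives $x\ind Y\mid Z$. So if $x\dep Y\mid Z$, then each of the $2^{|Y|}$ sets $T$ yields a query that is not an independence. Each query arises from at most two sets.
\end{proof}

We call a statement $x\ind Y\mid Z$ \emph{wide} if $|Y|\ge t$. Since $2^{t-1}>2k$, a wide statement is true exactly when the oracle reports dependence for at most $k$ of its queries. Wide statements can therefore be decided without error, using $N^{O(1)}$ queries when $|Y|\le t+1$. We call a vertex \emph{wide} if it misses at least $t$ vertices, and \emph{narrow} otherwise.

\begin{lemma}\label{lem:sufficient}
If all vertices are wide in every member of $[D]$, then $D$ is $k$-identifiable.
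\end{lemma}
\begin{proof}
Let $D'$ disagree with $D$ on at most $2k$ queries. By Lemma~\ref{lem:wide}, they satisfy the same wide statements, so by (F3) every d-separation of $D$ holds in $D'$. If $D'\notin[D]$, then (F5) gives a member of $[D]$ with an arc $u\to v$ such that $v\ind\mis(v)+u\mid\pa(v)-u$ holds in $D'$. This statement is wide and fails in $D$, a contradiction.
\end{proof}

\subsection{Local queries}

\begin{definition}
A query $(a,b,S)$ is \emph{local} in a DAG $H$ if there is a set $X\supseteq\{a,b\}$ with $|X|\le2t+2$ and $\An(X)\setminus X\subseteq S\subseteq\An(X)$. The set of local queries is $\cL(H)$. The query is \emph{extendable} if, possibly after exchanging $a$ and $b$, we have $a\ind Y\mid S\setminus Y$ for some $t$-set $Y\ni b$.
\end{definition}

Note that $|\cL(H)|=N^{O(1)}$. By weak union and decomposition, an extendable query is an independence.

\begin{lemma}\label{lem:local}
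Every independence is extendable or local.
\end{lemma}
\begin{proof}
Let $a\ind b\mid S$, let $A=\An(S+a+b)$, and let $O$ be the set of sinks of $A$ that lie in $S$. In $M(A)$, the vertices of $O$ are pairwise nonadjacent and their neighborhoods are cliques. Hence $S\setminus O$ still separates $a$ from $b$. So $X=(A\setminus S)\cup O$ splits into sets $L\ni a$ and $R\ni b$ with no edge between them. If one of these sets has at least $t$ vertices, then the query is extendable by (F1). Otherwise $|X|<2t$. Since $X$ contains all sinks of $A$, we have $\An(X)=A$, and the query is local.
\end{proof}

\begin{theorem}\label{thm:local}
If DAGs $H$ and $H'$ disagree on at most $2k$ queries of $\cL(H)\cup\cL(H')$, then they agree on all other queries.
\end{theorem}
\begin{proof}
It suffices to show that they satisfy the same wide statements. An independence of only one of them is then not extendable, so it is local by Lemma~\ref{lem:local}.

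Suppose that a wide statement holds in $H$ and fails in $H'$. By (F1), it extends to a statement $L\ind R\mid Z$ that holds in $H$, fails in $H'$, has $|R|\ge t$, and for which $A=L\cup R\cup Z$ is ancestral in $H$. Choose such a statement with $|A|$ minimum. By intersection, some $x\in L$ and $y\in R$ satisfy $x\dep y\mid A-x-y$ in $H'$. Take a $t$-set $Y$ with $y\in Y\subseteq R$, and replace $Z$ by $A\setminus(Y+x)$. Then $x\ind Y\mid Z$ holds in $H$ and fails in $H'$.

Sinks and parents below refer to $H$. If $A$ has at most $t+1$ sinks, let $X$ consist of these sinks and $Y+x$. This set shows that all queries of Lemma~\ref{lem:wide} lie in $\cL(H)$. The two DAGs disagree on more than $2k$ of them, a contradiction.

Otherwise, $A$ has a sink $c\in Z$. For any other sink $c'$, the statement $c\ind A\setminus(\fa(c)+c')\mid\pa(c)$ is wide and holds in $H$. It involves exactly the ancestral set $A-c'$, so it holds in $H'$ by minimality. Composing the statements for two choices of $c'$ gives $c\ind A\setminus\fa(c)\mid\pa(c)$ in $H'$. The statement $x\ind Y\mid Z-c$ holds in $H$ by (F1), and so it too holds in $H'$ by minimality. As $\pa(c)$ is a clique of $M(A)$, it avoids $Y$ or it avoids $x$. Weak union in $H'$ thus gives $Y\ind c\mid Z-c+x$ or $x\ind c\mid(Z-c)\cup Y$. In either case, contraction with $x\ind Y\mid Z-c$ followed by weak union gives $x\ind Y\mid Z$ in $H'$, a contradiction.
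\end{proof}

\subsection{Anchors}

To use Theorem~\ref{thm:local}, we must find the ancestral sets of the hidden DAG, at least approximately. Narrow vertices are the obstacle, since their local Markov statements are not protected by Lemma~\ref{lem:wide}.

\begin{definition}
An \emph{anchor} of a vertex $\theta$ is a query $(a,b,S)$ with $S+a+b\subseteq\nd(\theta)$ such that $a\ind b\mid S$ and $a\dep b\mid S+\theta$. Its \emph{depth} is $|\nd(\theta)\setminus S|$.
\end{definition}

\begin{theorem}\label{thm:anchors}
There is an absolute constant $C$ such that the following holds for $\rho=C(s+t)+3t$. Let $D$ be $k$-identifiable with $s(D)\le s$. Then every narrow vertex $\theta$ with $|\nd(\theta)|>\rho$ has more than $k$ anchors of depth at most $\rho$.
\end{theorem}

We outline the argument here and give the complete proof in Appendix~\ref{app}.

\begin{proof}[Proof sketch]
Consider the last $C(s+t)$ ancestors of $\theta$. If one of them is wide, its local Markov statement supplies the anchors. Otherwise, we cut them into blocks and delete a suitable arc in each block. By identifiability, each deletion creates more than $2k$ independencies. Conditioning on the tail of the deleted arc and changing one endpoint turns most of these into anchors of the original DAG. The conversion falls short only when nearly $t$ vertices are missed by all of the remaining ancestors. Those ancestors then have no room to miss anything else, and $s+1$ of them form an undirected clique.
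\end{proof}

\section{Learning with few queries}

We can now prove the main result.

\begin{theorem}\label{thm:upper}
\textup{\textsc{Identifiable Bayesian Network Learning with Errors}} can be solved deterministically with $(en/m)^{O(m)}$ queries and in time $n^{O(s+\log^2k)}$.
\end{theorem}

The algorithm places wide vertices greedily and branches on narrow ones. Anchors keep the number of branches small, and dynamic programming selects the correct branch.

\subsection{Placing wide vertices}\label{sec:next}

For any $A\subseteq V$, the procedure $\Next(A)$ works as follows, making all choices in a fixed order. It looks for a $t$-set $Y$ such that
\[
W=\{x\notin A\cup Y:\ x\ind Y\mid A\setminus Y\}
\]
is nonempty, and it fails if there is none. For distinct $x\in W$ and $y\in A\cup W$ and for $T\subseteq W\setminus\{x,y\}$, we abbreviate $x\ind y\mid(A\cup T)-y$ by $x\ind y\,\|\,T$.

These statements can be decided without error. Composition gives $W\ind Y\mid A\setminus Y$, so the statement is true if $y\in Y$. Otherwise, put $Z=(A\cup T)\setminus(Y+y)$, and note that $x\ind Y\mid Z+y$. If $x\ind y\,\|\,T$, then intersection gives $x\ind y\mid Z$, and contraction gives the wide statement $x\ind Y+y\mid Z$. Conversely, this wide statement implies $x\ind y\,\|\,T$.

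The procedure \emph{rejects} $w\in W$ if there is a set $T\subseteq W-w$ with $|T|\le s$ such that
\begin{enumerate}[label=(\alph*),nosep]
\item for some $x,y\ne w$, the statement $x\ind y\,\|\,T$ holds and $x\ind y\,\|\,T+w$ does not; or
\item for some $y\in A$, the statement $w\ind y\,\|\,T$ holds and $w\ind y\,\|\,\emptyset$ does not.
\end{enumerate}
It returns a vertex $w$ that is not rejected, together with the parent set $P=\{y\in A: w\dep y\,\|\,\emptyset\}$. It fails if all of $W$ is rejected. This takes $N^{O(1)}$ queries and time.

\begin{lemma}\label{lem:next}
Let $A$ be ancestral in $H\in[D]$. If some source over $A$ is wide, then $\Next(A)$ succeeds. If it returns $(w,P)$, then some member of $[D]$ has $\pa(w)=P$ and gives the vertices of $A$ the same parents as $H$. In every such member, $w$ is wide.
\end{lemma}
\begin{proof}
A source $w$ over $A$ satisfies $w\ind Y\mid A\setminus Y$ exactly when $Y\subseteq\mis(w)$. This proves the last assertion, and it shows that a set $Y$ is found if some source is wide.

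By (F1), each parent of a vertex of $W$ lies in $A\cup W$. Hence $W$ contains a source $w$ over $A$. Conditioning on $w$ adds moral edges only within $\fa(w)$, where at most one vertex is not conditioned on, so (a) does not apply. If $w\ind y\,\|\,T$ for $y\in A$, then $w$ misses $y$, so (b) does not apply. Thus the procedure succeeds.

Now let $w$ be any vertex of $W$ that is not rejected. For $x\in W$, put $K_x=\An(x)\setminus A\subseteq W$. Call $x$ \emph{regular} if every $p\in\pa(x)\setminus A$ is adjacent to all other parents of $x$ and satisfies $\pa(p)\cap A\subseteq\pa(x)$. If all of $K_x$ is regular, then its vertices have the same parents in $A$, and it contains no v-structure. By (F4), we can then reorient $K_x$, staying in $[D]$, to make any of its vertices a source over $A$. In particular, every clique in $K_x$ is undirected and has at most $s$ vertices. It therefore suffices to show that all of $K_w$ is regular: $w$ can then be made a source, and its parent set is $P$.

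Suppose that $c$ is the first irregular vertex of $K_w$ in a topological order. Assume first that $c$ has nonadjacent parents $x\notin A$ and $y$, named so that $y\in\nd(x)$. The set $T=\pa(x)\setminus A$ is a clique in $K_x$, so $|T|\le s$. We have $x\ind y\,\|\,T$ by (F3), and conditioning on $w$ opens the path $x\to c\leftarrow y$. So (a) rejects $w$.

Otherwise, $T=\pa(c)\setminus A$ is a clique. It lies in $K_p$ for its last vertex $p$, so $|T|\le s$. As $c$ is irregular, some $y\in A\setminus\pa(c)$ has a child in $T$. Then $c\ind y\,\|\,T$ and $w\dep y\,\|\,\emptyset$. If $w\ind y\,\|\,T$, then (b) rejects $w$. If not, then $w\ne c$, and the directed path from $c$ to $w$ gives $w\dep c\,\|\,T$. Weak transitivity yields $c\dep y\,\|\,T+w$, so (a) rejects $w$.
\end{proof}

The \emph{run from $A$} is the sequence of vertices, with their parent sets, obtained by calling $\Next$ and adding the returned vertex to the set until a call fails. We write $A^+$ for the final set.

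\subsection{Exploring the network}

The algorithm keeps a collection of vertex sets called \emph{landmarks}, which initially contains only $\emptyset$. A \emph{start set} is a set that differs from some landmark in at most $\rho+t$ vertices. For each start set $A$, the algorithm computes the run from $A$. It then \emph{inspects} every query $(a,b,S)$ with $|S\mathbin\triangle A^+|\le\rho+t$. To do so, it uses wide statements to decide whether the query is extendable, and it applies one of two rules.
\begin{enumerate}[label=(\roman*)]
\item If the query is extendable, say $a\ind Y\mid Z$ with $Z=S\setminus Y$, it computes
\[
U=(Z\cup Y+a)\cup\{w\notin Z\cup Y+a:\ a\ind Y\mid Z+w\}.
\]
It makes $U$ a landmark, unless this rule has already produced a landmark of size $|U|$.
\item Otherwise, it asks the query, and it makes $S$ a landmark if independence is reported.
\end{enumerate}
The exploration stops when all start sets have been processed. By Lemma~\ref{lem:local}, a landmark of rule (ii) comes from an error or from a query in $\cL(D)$. Hence there are at most $1+n+k+|\cL(D)|$ landmarks, and the exploration takes $N^{O(1)}$ queries and time.

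The set $U$ of rule (i) is ancestral in every member of $[D]$. Indeed, $U_0=\An(Z\cup Y+a)$ lies in $U$ by (F1). If $w\in U\setminus U_0$ and $w'$ is a proper ancestor of $w$, then $M(U_0\cup\An(w'))$ is a subgraph of $M(U_0\cup\An(w))-w$. So $Z$ separates $a$ from $Y$ in it, and $w'\in U$.

\begin{definition}
A \emph{trace} is a DAG with a topological order that is cut into segments $\sigma_0,\dots,\sigma_q$ as follows. The segment $\sigma_0$ is the run from $A_0=\emptyset$. For $i\ge1$, the segment $\sigma_i$ is a vertex $\theta_i$ followed by the run from $A_i$, where $A_i$ consists of $\theta_i$ and all earlier vertices. The vertices of the runs have the parent sets returned by $\Next$. We require for all $i\ge1$ that
\begin{enumerate}[label=(T\arabic*),nosep]
\item $A_i$ is a start set;
\item $|A_i\setminus\fa(\theta_i)|<t$, and all other vertices of $\sigma_i$ are descendants of $\theta_i$;
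\item $\theta_i$ is an ancestor of $\theta_j$ whenever $j\ge i+2t$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:trace}
Some member of $[D]$ is a trace.
\end{lemma}
\begin{proof}
Begin with $H=D$ and $A=\emptyset$. If $\Next(A)$ succeeds, append its vertex and replace $H$ as in Lemma~\ref{lem:next}. Otherwise, append any source over $A$ as the next $\theta_i$. Repeat until $A=V$. The parents of placed vertices never change. By Lemma~\ref{lem:next}, in the final DAG $H$ each $\theta_i$ is narrow and all other vertices are wide.

If a vertex of the run from $A_i$ were not a descendant of $\theta_i$, then the first such vertex would be a wide source over $A_i-\theta_i$. But $\Next$ failed on that set, so (T2) holds. If $i<j$ and $\theta_i$ is not an ancestor of $\theta_j$, then every vertex between them is missed by one of the two. There are at most $2t-2$ such vertices, so (T3) holds.

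We prove (T1) by induction. Suppose that $A_{i-1}$ is a start set, and let $\theta=\theta_i$. Both $A_i$ and $A_{i-1}^+=A_i-\theta$ differ from $\nd(\theta)$ in at most $t$ vertices. So it suffices to find a landmark that differs from $\nd(\theta)$ in at most $\rho$ vertices. If $|\nd(\theta)|\le\rho$, we take $\emptyset$. Otherwise, Theorem~\ref{thm:anchors}, applied to $H$, gives an anchor $(a,b,S)$ of depth at most $\rho$ that the oracle answers correctly. This query is inspected. If it is not extendable, then $S$ is the required landmark.

If it is extendable, then rule (i) computes an ancestral set $U\supseteq S$. We have $\theta\notin U$, since either of $\theta\in Y$ and $a\ind Y\mid Z+\theta$ would imply $a\ind b\mid S+\theta$. Hence $U\subseteq\nd(\theta)$, and there is an ancestral landmark $U'$ with $|S|\le|U'|\le|\nd(\theta)|$. If $\theta\notin U'$, then $U'\subseteq\nd(\theta)$, and the two sets differ in at most $\rho$ vertices. If $\theta\in U'$, then $U'\supseteq\pa(\theta)$, and they differ in fewer than $2t\le\rho$ vertices.
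\end{proof}

\subsection{Selecting the structure}

For a start set $A$ and a set $X\subseteq A^+$ with $|X|\le2t+2$, let $A_X$ be the smallest set that contains $A\cup X$ and is closed under the parent sets of the run from $A$. Let $\cF$ consist of all queries $(a,b,S)$ such that $S+a+b\subseteq A_X$ and $|A_X\setminus S|\le3t+2$ for some such $A$ and $X$. The algorithm asks these $N^{O(1)}$ queries. The \emph{cost} of a trace is the number of queries in $\cF$ on which it disagrees with the oracle.

\begin{lemma}\label{lem:cost}
There is a trace of cost at most $k$, and every such trace is equivalent to $D$.
\end{lemma}
\begin{proof}
We first show that $\cL(H)\subseteq\cF$ for every trace $H$. Given $X$, let $\sigma_i$ be the last segment that meets $X$, and put $A=A_i$. Then $\An(X)\setminus A=A_X\setminus A$. If $i\ge1$, then $\theta_i\in\An(X)$ by (T2), so fewer than $t$ vertices of $A$ lie outside $\An(X)$. Thus all local queries given by $X$ lie in $\cF$.

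The trace $H\in[D]$ of Lemma~\ref{lem:trace} has cost at most $k$. Any trace $H'$ of cost at most $k$ disagrees with $H$ on at most $2k$ queries of $\cF$. By Theorem~\ref{thm:local}, they agree on all other queries. Since $D$ is $k$-identifiable, $H'\in[D]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
No further queries are needed, and it remains to find a trace of cost at most $k$ quickly. A \emph{partial trace} consists of segments $\sigma_0,\dots,\sigma_j$ satisfying (T1)--(T3). It determines the answers to all queries inside $A_j^+$, and its cost counts only those queries. We discard partial traces of cost above $k$.

If $j\le4t$, the \emph{signature} of a partial trace is the partial trace itself. Otherwise, let $i=j-4t$ and $B=\An(\theta_i)$. The signature then consists of
\begin{enumerate}[label=(\arabic*),nosep]
\item $j$, $A_i$, $\theta_i$, $B$, and the segments $\sigma_{i+1},\dots,\sigma_j$ with their parent sets;
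\item the graph $M(B)$ and the parent sets of the vertices in $A_i\setminus B$.
\end{enumerate}

Partial traces with the same signature have the same completions. This is clear for (T1) and (T2). For (T3), paths that start after $A_i$ depend only on the signature and the completion, while $\theta_h$ with $h\le i$ reaches every $\theta_{j'}$ with $j'>j$ through $\theta_{i+2t}$. A completion also adds the same cost to both partial traces. Indeed, if a query has a vertex outside $A_j^+$, then its ancestral set contains $B$ by (T2) and (T3). That set and its moral graph are determined by $M(B)$ and the parent sets of the vertices outside $B$.

We next count signatures. Part (1) has $N^{O(1)}n^{O(t^2)}$ values, because a segment is determined by its first vertex and the fewer than $t$ earlier vertices that are not its parents. Fix part (1) and the order of the fewer than $t$ vertices of $A_i\setminus B$. Since $\fa(\theta_i)$ is a clique, $M(B)$ is determined by the neighborhoods of the fewer than $t$ other vertices of $B$. The parent set of $x\in A_i\setminus B$ is its neighborhood in $M(B')$, where $B'$ consists of $B$ and the vertices of $A_i\setminus B$ up to $x$. So part (2) is given by fewer than $2t$ neighborhoods, each of a fixed vertex $x$ in $M(B')$ for a fixed ancestral set $B'$ with $B\subseteq B'\subseteq A_i$.

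At most $n^t$ values of such a neighborhood leave $x$ with fewer than $t$ non-neighbors. At most one further value occurs. Otherwise, two partial traces would disagree on $x\ind Y\mid B'\setminus(Y+x)$ for some $t$-set $Y$. By Lemma~\ref{lem:wide}, they would disagree on more than $2k$ queries of $\cF$ inside $A_i$, and one of them would have been discarded. Hence there are $N^{O(1)}n^{O(t^2)}$ signatures.

For $j=0,1,\dots$, we keep one cheapest partial trace per signature and extend each by one segment in all of the at most $n^{t+1}$ ways. By induction, some kept partial trace always has a completion of cost at most $k$. The total time is $N^{O(1)}n^{O(t^2)}=n^{O(s+\log^2k)}$.
\end{proof}

\subsection{A matching lower bound}

Both terms of $m$ are necessary. An adversary can spend $k$ errors to erase the independencies at the two ends of a network, which has the same effect as placing cliques of size $\Omega(\log k)$ there.

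\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that the following holds whenever $m\le cn$. Every randomized algorithm that solves \textup{\textsc{Identifiable Bayesian Network Learning with Errors}} with probability at least $2/3$ makes $(n/m)^{\Omega(m)}$ queries in the worst case.
\end{theorem}
\begin{proof}
A \emph{layered} DAG has a sequence of layers, each a clique or an independent set, and all arcs from earlier to later layers. If $a\ind b\mid S$ in such a DAG, then $a$ and $b$ lie in one independent layer, and $S$ contains all earlier layers and avoids all later ones.

Suppose first that $t\ge s$ and that $t$ exceeds a sufficiently large constant. Take independent layers of sizes between $t+1$ and $2t+1$, the first and last of size $t+1$. Every arc is in a v-structure and every vertex is wide. So $s(D)=1$, and $D$ is $k$-identifiable by Lemma~\ref{lem:sufficient}. Let $h=\lfloor t/8\rfloor$. The oracle reports dependence whenever $|S|<h$ or $|S|>n-2-h$, and it is truthful otherwise. It errs only in the first and last layers, on at most
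\[
2\binom{t+1}{2}\sum_{i<h}\binom{t-1}{i}\le(t+1)^2\,2^{0.55t}\le2^{t-3}\le k
\]
queries. Label the vertices uniformly at random. The independencies with a given value of $|S|$ belong to a single layer, so there are at most $\binom{2t+1}{2}2^{2t}$ of them. Hence a fixed query is reported independent with probability at most $p=2^{2t}/\binom{n-2}{h}=(n/m)^{-\Omega(m)}$.

In the remaining case, $s=\Omega(m)$, and we use a truthful oracle. Set aside $t$ or $t+1$ fixed isolated vertices, leaving an even number $n'$ of others. On the others, take a layered DAG whose first and last layers are cliques of size $s-1$ and whose remaining layers are independent pairs. The isolated vertices make $D$ $k$-identifiable by Lemma~\ref{lem:sufficient}. All arcs that leave a pair are in v-structures. In every equivalent DAG, each vertex of the first clique has a child in the first pair, which fixes its arcs to all later layers. Hence $s(D)\le s$. Label the $n'$ vertices uniformly at random. The layered part has at most one independence for each size of the conditioning set, and these sizes lie between $s-1$ and $n'-s-1$. So a fixed query with non-isolated endpoints is an independence with probability at most $p=1/\bigl(\binom{n'}{2}\binom{n'-2}{s-1}\bigr)=(n/m)^{-\Omega(m)}$.

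In both cases, run an algorithm for $q$ queries against the table that reports dependence for all non-isolated endpoints. This execution does not depend on the labeling. The labelings give at least two equally likely classes, so its output is correct with probability at most $1/2$. The true execution differs from it with probability at most $qp$. Thus $2/3\le1/2+qp$, and $q\ge1/(6p)$.
\end{proof}

\section{Concluding Remarks}

Whenever $k$ errors can be corrected at all, they add only $O(\log k)$ to the exponent of the number of queries, and in the worst case this increase is unavoidable. The constants in our upper bound are large, and we made no attempt to optimize them.

Several questions remain. The exponent of the running time contains $\log^2k$ where that of the query bound contains $\log k$, and we do not know the best running time. The algorithm is given a bound on $s(D)$, which the error-free algorithm of \citet{FZU26} does not need. Finally, Lemma~\ref{lem:wide} uses only rules that also hold for graphs with latent confounders, so one may ask whether Theorem~\ref{thm:anchors} has an analogue for those graphs.

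\appendix
\section{Complete Proofs}\label{app}

We prove Theorem~\ref{thm:anchors}. Let $\ell=C(s+t)$ for a sufficiently large integer $C$, so that $\rho=\ell+3t$. In this appendix, an \emph{anchor} is an anchor of $\theta$ of depth at most $\rho$. We assume that there are at most $k$ anchors and derive a contradiction.

\subsection{The ancestors of $\theta$}

Let $B=\An(\theta)-\theta$. Since $\theta$ is narrow, $|\nd(\theta)\setminus B|<t$ and $|B|\ge\ell$. Number $\An(\theta)$ in a topological order by consecutive integers, called \emph{positions}, so that $\theta$ has position $\ell+1$. Let $w_i$ be the vertex at position $i$. The vertices before $w_1$ are \emph{old}. A conditioning set that omits at most $2t$ old vertices has depth at most $\rho$.

For an ancestral set $A\subseteq\nd(\theta)$, call $y\in A$ \emph{open} if it has a child in $\An(\theta)\setminus A$.

\begin{claim}\label{c:open}
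Let $a\ind b\mid S$ and $A=\An(S+a+b)\subseteq\nd(\theta)$, where $S$ omits at most $2t$ old vertices. If the components of $a$ and $b$ in $M(A)-S$ both contain an open vertex, then $(a,b,S)$ is an anchor.
\end{claim}
\begin{proof}
An open vertex has a directed path to $\theta$ whose other vertices lie outside $A$. So in the graph $M(A\cup\An(\theta))-(S+\theta)$, each of the two components is connected to a parent of $\theta$. The parents of $\theta$ are pairwise adjacent, and hence $a\dep b\mid S+\theta$.
\end{proof}

\begin{claim}
The vertices $w_1,\dots,w_\ell$ are narrow.
\end{claim}
\begin{proof}
Suppose that $w_i$ misses a $t$-set $Y$. As $Y\subseteq\nd(\theta)$ and $\theta$ is narrow, $Y$ contains a parent $p$ of $\theta$. The queries $(w_i,p,\nd(w_i)\setminus Y')$ with $p\in Y'\subseteq Y$ are independencies by (F3), and both endpoints are open. This gives $2^{t-1}>k$ anchors.
\end{proof}

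The \emph{expiry} of $y\in B$ is the position of its last child in $\An(\theta)$. The expiry of $y\in\nd(\theta)\setminus B$ is the position of its last ancestor in $B$, or $-\infty$ if it has none. For $1\le i\le\ell+1$, let $Z_i$ be the set of vertices with expiry less than $i$, and put
\[
z_i=|Z_i|,\qquad\varphi_i=t-z_i .
\]
The sets $Z_i$ grow with $i$. For $j\ge i$, the vertex $w_j$ is not in $Z_i$ and misses all of $Z_i$. Hence $\varphi_i\ge1$, and
\begin{equation}\label{eq:few}
\text{for $j\ge i$, the vertex $w_j$ misses fewer than $\varphi_i$ vertices outside $Z_i$.}
\end{equation}

\begin{claim}\label{c:anc}
If $i\le j$ and $j+2\varphi_i\le j'$, then $w_j$ is an ancestor of $w_{j'}$.
\end{claim}
\begin{proof}
Otherwise, each of the at least $2\varphi_i-1$ vertices between them is missed by one of the two. This contradicts \eqref{eq:few}.
\end{proof}

\begin{claim}\label{c:gap}
Let $g\ge1$ satisfy $i+g-1\le\ell$ and $2^{z_i+g-1}>k$. Then every $y\in B\setminus Z_i$ before $w_i$ has a child in $G=\{w_i,\dots,w_{i+g-1}\}$. The inequality $2^{z_i+g-1}>k$ holds whenever $g\ge\varphi_i$.
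\end{claim}
\begin{proof}
Suppose that $y$ has no child in $G$, so that its expiry is at least $i+g$. Let $w=w_{i+g-1}$, and let $A$ consist of $Z_i$ and the vertices of $B$ up to $w$. This set is ancestral. Only the families of vertices of $G$ meet $G$, among the families of vertices of $A$. Hence $M(A)$ has no edge between $G$ and $Z_i+y$. For every $K\subseteq Z_i\cup(G-w)$, the query $(y,w,A\setminus(K+y+w))$ is therefore an independence. Both endpoints are open, so we obtain $2^{z_i+g-1}>k$ anchors.
\end{proof}

\subsection{Deleting an arc in a block}

A \emph{block} is an interval of positions $[i,i+L)\subseteq[1,\ell]$, where $L$ is divisible by $4$ and $L>64\varphi$ for $\varphi=\varphi_i$. We identify intervals with their vertices. An anchor $(a,b,S)$ \emph{belongs} to the block if the last vertex of $B$ in $\An(S+a+b)$ lies in it. No anchor belongs to two disjoint blocks. Fix a block, and put $Z=Z_{i+L}$ and $\delta=z_{i+L}-z_i$.

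For $v=w_j$ in the third quarter of the block, let $J=[j-3\varphi,j+3\varphi)$. This interval lies in the last three quarters. Put $c_0=w_{j-3\varphi}$. Using Claim~\ref{c:gap}, fix a child $c_1$ of $v$ in $(j,j+\varphi]$. Also fix a child $c(y)$ in $[j-3\varphi,j-2\varphi)$ for each $y\in B\setminus Z$ before $J$. By Claim~\ref{c:anc}, $c_0$ and all $c(y)$ are proper ancestors of $v$. For $u$ in the first quarter, define the set of exceptions
\[
X=\{y\in J:u\notin\pa(y)\}\ \cup\ \{y\in B\setminus Z\text{ before }J:\ y\notin\pa(c_0),\ u\notin\pa(c(y))\}.
\]

\begin{claim}\label{c:choice}
We can choose $u$ and $v$ so that
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item $u$ is a parent of $c_0$, $v$, and $c_1$;
\item every other parent of $v$ is adjacent to $u$ or has a common child with $u$ in $B$ before $v$;
\item $|X|\le56\varphi^2/L$.
\end{enumerate}
\end{claim}
\begin{proof}
Choose $u$ and $v$ independently and uniformly from their quarters. By \eqref{eq:few}, a fixed vertex of the last three quarters misses $u$ with probability at most $4\varphi/L$. So (i) fails with probability at most $12\varphi/L$. Given $v$, at most $6\varphi+\varphi$ vertices can lie in $X$, each with probability at most $4\varphi/L$. By Markov's inequality, (iii) fails with probability at most $1/2$.

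If (ii) fails, then $v$ is the first common child in $B$ of $u$ and some vertex $y$, where either $y\in\mis(u)\setminus Z_i$ or $y$ is a vertex of the block that misses $u$. On average over $u$, there are at most $\varphi+4\varphi$ such vertices $y$, and each rules out at most one $v$. So (ii) fails with probability at most $20\varphi/L$. Since $L>64\varphi$, the three probabilities sum to less than $1$.
\end{proof}

Let $D^-$ be $D$ without the arc $u\to v$, and let $M^-$ denote its moral graphs. Because of the path from $u$ through $c_0$ to $v$, the two DAGs have the same ancestor relation. Every independence of $D$ holds in $D^-$. As $D$ is $k$-identifiable, more than $2k$ queries are \emph{new}, that is, they are independencies of $D^-$ but not of $D$.

Consider a new query $(a,b,S)$, and put $A=\An(S+a+b)$. The graphs $M(A)$ and $M^-(A)$ can differ only if $v\in A$, and only in edges from $u$ to the clique $\fa(v)-u$. Hence $v\in A$ and $u\notin S$. Moreover, $M^-(A)-S$ has distinct components $K_u$ and $K_v$, where $K_u$ contains $u$ and $K_v$ contains the nonempty set $\fa(v)\setminus(S+u)$. We may name the endpoints so that $a\in K_u$ and $b\in K_v$.

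Take $p\in\fa(v)\cap K_v$. By Claim~\ref{c:choice}, $p$ and $u$ have a common child $c\ne v$ in the block, at position at most $j+\varphi$. If $p=v$, this child is $c_1$. Since $K_u\ne K_v$, we have $c\notin A$. So $A\subseteq\nd(\theta)$, and by Claim~\ref{c:anc}, $A$ contains no vertex of $B$ after $J$. The definition of expiry now gives $A\setminus B\subseteq Z$, and
\begin{equation}\label{eq:open}
\text{$p$ and all vertices of $A\setminus Z$ are open.}
\end{equation}

Let $O$ be the set of sinks of $A$ that lie in $S$, and put
\[
R=\bigl((A\setminus S)\cup O\bigr)\setminus Z,\qquad\Lambda=R\setminus(X+u+v).
\]
A common parent of $c_0$ and $v$ other than $u$ lies in $S$, since it would otherwise lie in both $K_u$ and $K_v$. It is not a sink of $A$. Consequently, $S\setminus O$ omits fewer than $2t$ old vertices, and $R$ is contained in
\[
\Gamma=(J+u)\cup\bigl((\mis(c_0)\cup\mis(v))\setminus Z\bigr).
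\]
The set $\Gamma$ does not depend on the query, and $|\Gamma|\le8\varphi$. The endpoints $a$ and $b$ lie in $\Gamma\cup Z$, which has at most $9t$ vertices. Furthermore,
\begin{equation}\label{eq:code}
\text{a new query is determined by $a$, $b$, $S\cap Z$, $R$, and $R\cap S$.}
\end{equation}
Indeed, $R\cap S=O\setminus Z$, so $A=\An\bigl(\{a,b\}\cup(S\cap Z)\cup(R\cap S)\bigr)$. The set $S\setminus Z$ is then obtained from $A\setminus Z$ by removing $R\setminus S$.

\begin{claim}\label{c:convert}
For each $y\in\Lambda$, the query $(y,b,S')$ with $S'=(S+a+u)-y$ is an anchor that belongs to the block.
\end{claim}
\begin{proof}
If $y\in J$, then $y$ is a child of $u$ in $D^-$. If $y$ is before $J$, then $y$ is not a sink of $A$, because $c(y)\in A$, and $y$ shares the child $c_0$ or $c(y)$ with $u$. So either $y\in K_u$, or $y\in O$ is a child of $u$. In the latter case, the neighbors of $y$ in $M^-(A)$ are its parents, and those outside $S$ lie in $K_u$. In both cases, $K_v$ is a component of $M^-(A)-S'$ that does not contain $y$. Since $u\in S'$, this graph equals $M(A)-S'$. We also have $\An(S'+y+b)=A$ and $S'\supseteq S\setminus O$. The claim follows from \eqref{eq:open} and Claim~\ref{c:open}.
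\end{proof}

We apply this conversion to blocks of two lengths. Let $\varphi^*=4\log t+26$.

\begin{claim}\label{c:large}
If $\varphi\ge\varphi^*$, $L=900\varphi$, and $\delta\le\varphi/8$, then more than $k\varphi/(2304t)$ anchors belong to the block.
\end{claim}
\begin{proof}
We have $|X|\le\varphi/16$ and $|Z|=t-\varphi+\delta\le t-7\varphi/8$. Also,
\[
\sum_{r\le\varphi/64}\binom{8\varphi}{r}2^r\le(1024e)^{\varphi/64}\le2^{\varphi/4}.
\]
By \eqref{eq:code}, the number of new queries with $|\Lambda|\le\varphi/64$ is therefore at most
\[
(9t)^2\cdot2^{|Z|}\cdot3^{|X|+2}\cdot2^{\varphi/4}\le729\,t^2\,2^{t-\varphi/2}\le k,
\]
where we used $2^t\le8k$ and $2^{\varphi/2}\ge2^{13}t^2$. So more than $k$ new queries have $|\Lambda|>\varphi/64$.

An anchor arises in Claim~\ref{c:convert} from at most $36t$ pairs of a new query and a vertex $y$. There are two choices for which endpoint is $b$, at most $9t$ choices for $a$, and two choices for whether $y\in S$. The claim follows, as $64\cdot36=2304$.
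\end{proof}

\begin{claim}\label{c:small}
If $L=68\varphi^2$, $\delta=0$, and at most $k/3$ anchors belong to the block, then $2^{z_i}>k$.
\end{claim}
\begin{proof}
Here $X=\emptyset$ and $Z=Z_i$. Consider a new query. Every vertex of $A$ lies in $Z$, in the block, or in $B$ before the block. Vertices of the block have no parents in $Z$, and the other two kinds have no parents in the block. So $M(A)$ has no edge between $Z$ and the block. By the proof of Claim~\ref{c:convert}, every vertex of $A\setminus(S\cup Z)$ other than $v$ lies in $K_u$. Thus $K_v\subseteq Z+v$. As $K_v$ is connected and meets $\fa(v)$, we get $K_v=\{v\}$ and $b=p=v$. We count the new queries in three groups.

If $a\ne u$, then the last vertex before $u$ on a path from $a$ to $u$ in $K_u$ lies outside $Z$, so it is open. Hence $(a,v,S+u)$ is an anchor that belongs to the block. This map is injective, so there are at most $k/3$ such queries.

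If $a=u$ and $\Lambda\ne\emptyset$, then Claim~\ref{c:convert} gives an anchor $(y,v,S+u-y)$. It arises from at most two queries, so there are at most $2k/3$ such queries.

If $a=u$ and $\Lambda=\emptyset$, then $R=\{u,v\}$ and $R\cap S=\emptyset$. By \eqref{eq:code}, there are at most $2^{z_i}$ such queries.

Altogether, $2k<k+2^{z_i}$.
\end{proof}

\subsection{Finding an undirected clique}

\begin{proof}[Proof of Theorem~\ref{thm:anchors}]
We move through the positions in three stages. Together they use $O(s+t)$ positions, with a constant that does not depend on $C$. They therefore fit into $[1,\ell]$ when $C$ is large enough.

Starting at position $1$, we form consecutive blocks, giving length $900\varphi_i$ to a block that starts at $i$. We continue as long as $\varphi_i\ge\varphi^*$. The values $\delta$ of disjoint blocks sum to less than $t$. So the values $\varphi$ of the blocks with $\delta>\varphi/8$ sum to less than $8t$. Since there are at most $k$ anchors, Claim~\ref{c:large} shows that the values $\varphi$ of the other blocks sum to less than $2304t$. After $O(t)$ positions, we thus have $\varphi_i<\varphi^*$.

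We continue with blocks of length $68\varphi_i^2$. Fewer than $\varphi^*$ of them have $\delta>0$. Hence three blocks with $\delta=0$ occur within $68(\varphi^*)^2(\varphi^*+3)=O(t)$ further positions. At most $k/3$ anchors belong to one of the three. By Claim~\ref{c:small}, we have $2^{z_i}>k$ for all $i$ from that block on.

For these $i$, Claim~\ref{c:gap} with $g=1$ shows that $\pa(w_i)$ consists of exactly the earlier vertices of $B\setminus Z_i$. Moreover, $t-2\le z_i\le t-1$, so $Z_i$ changes at most once more. Among the next $2s+1$ positions, some $s+1$ consecutive ones therefore have the same set $Z_i$. Their vertices form a clique, and they all have the same parents outside it. By (F4), every ordering of this clique gives an equivalent DAG. It is thus an undirected clique of size $s+1$, which contradicts $s(D)\le s$.
\end{proof}

\end{document}
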